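# Generalized convexity and the differentiability class of the connection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth function is generalized convex if its Hessian with respect to some smooth linear connection is positive semidefinite. C. L. Pripoae and G. T. Pripoae asked for a differential invariant deciding this property at a degenerate minimum point. We show that no invariant of coordinate changes of finite class can decide it. We construct a smooth function on the plane, with a single critical point, which for every finite $r$ becomes smooth and classically convex after a local $C^r$ change of coordinates, but which is not convex near that point for any smooth connection.

We also determine when a finite class is enough. If the sublevel set through each point $p$ near a strict minimum $0$ contains the ball of radius $c|p|^r$ about $0$, with $r\ge1$ an integer, then a convexifying connection of class $C^r$ can be replaced by a polynomial one. For $r\ge3$, class $C^{r-1}$ does not suffice. For strict minima of polynomials of degree $d\ge46$ in $n\ge2$ variables, the class needed lies between $\lfloor (d-10)/12\rfloor^n$ and $d^n$.

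**M.S.C. 2020:** 53B05, 26B25, 58K40, 90C26.

**Key words:** generalized convexity; linear connections of finite class; degenerate minimum points; Łojasiewicz exponent.

## 1 Introduction

A function which is not convex may become convex when straight lines are replaced by the geodesics of a Riemannian metric ([12]) or, more generally, by the auto-parallel curves of a linear connection ([9]). For connections the problem is local, and regular points and nondegenerate minima present no obstruction ([10]). The remaining difficulty lies at the degenerate minima.

In [11], C. L. Pripoae and G. T. Pripoae examined the minima of codimension $l<16$, using the classification of Vasiliev [13]. They concluded by asking for a differential invariant which recognizes the convexifiable minima in general. Wang and Ye [14] later gave further necessary conditions and sufficient conditions, and settled the cases of univariate, quadratic, monomial and additively separable polynomials. These works use smooth connections throughout.

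In this paper we measure how much of that smoothness matters. For $l<16$ none of it does: a pointwise inequality, which expresses the existence of a *bounded* connection, decides every case (§2). Along the way we correct one case of [11]. Beyond this range we prove three results.

1. If the sublevel sets have eccentricity at most $r$, in the sense of §3, then convexity for a $C^r$ connection implies convexity for a smooth one (Theorem 3.1). Polynomials in two variables show that the class $C^r$ is optimal for every integer $r\ge3$ (Theorem 3.3).
2. For strict minima of polynomials of degree $d$ in a fixed number $n\ge2$ of variables, the class needed has order exactly $d^n$ as $d\to\infty$. It is exponential in $n$ already for quartics (Theorem 3.4).
3. For smooth functions, even all finite classes together do not suffice. There are counterexamples on the plane under any bound on the eccentricity that is weaker than every power (Theorem 4.2).

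The closest results we know concern other problems. The $C^m$ solutions of systems of linear equations are studied in [3], [4], [1]. Pawłucki [8] found functions on closed sets which have a $C^k$ extension for each finite $k$ but no smooth extension, and Theorem 4.2 is an analogue of his phenomenon. In our problem the data cannot be prescribed freely, since they are the first and second derivatives of one function with an isolated critical point. Planar convex functions with pathological sublevel sets are built, by another method, in [2]. Weighted homogeneous models are used in [6] for the convexification of real hypersurfaces by holomorphic maps. In Theorem 3.4 we use an inequality of Gwoździewicz [5] and the classical chain of powers recalled in [7, Example 1].

## 2 Generalized convexity for connections of finite class

Throughout, $f$ is a smooth ($C^\infty$) function near $0\in\mathbb R^n$, with a strict local minimum $f(0)=0$. We write $D^2f$ for its ordinary Hessian. Only the symmetric part of a connection $\nabla$ matters, so we assume $\Gamma^k_{ij}=\Gamma^k_{ji}$. The Hessian of $f$ with respect to $\nabla$ is

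$$H_f(v,v)=D^2f(v,v)-df(\Gamma(v,v)),\qquad \Gamma(v,v)^k=\sum_{i,j}\Gamma^k_{ij}v_iv_j .$$

We call $f$ *$C^r$-convexifiable* if $H_f\ge0$ near $0$ for some connection with coefficients of class $C^r$. For $r=\infty$ we call $f$ *generalized convex*. These notions do not depend on the choice of smooth coordinates.

**Remarks 2.1.** (i) Suppose $f\circ\Psi^{-1}$ is classically convex, where $\Psi$ is a local diffeomorphism of class $C^{r+2}$. The pull-back of the Euclidean metric is then a flat $C^{r+1}$ metric for which $f$ is convex. In particular, $f$ is $C^r$-convexifiable.

(ii) The function $\varphi(x)+|z|^2$ is $C^r$-convexifiable if and only if $\varphi$ is. In one direction, restrict the Hessian to $z=0$, where the derivatives with respect to $z$ vanish. In the other, take the product with the Euclidean connection.

(iii) If $D^2f(0)$ has corank at most one and $f$ is $C^1$-convexifiable, then $f$ is generalized convex. Indeed, by the splitting lemma and (ii) we may take $n=1$. Then $f''\ge\Gamma f'$ says that $f'\exp(-\int\Gamma)$ is nondecreasing, so $xf'\ge0$. Hence $\Gamma$ can be replaced by $\Gamma(0)-Cx$, with $C$ large.

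(iv) Every $C^0$-convexifiable function satisfies, near $0$ and for some constant $C$,

$$D^2f(v,v)\ge -C\,|df|\,|v|^2. \tag{2.1}$$

This condition is independent of coordinates. It is equivalent to convexity for a connection with bounded coefficients: take $\Gamma(v,v)=-C|v|^2\operatorname{grad}f/|df|$ at the regular points.

Up to a positive definite quadratic form in further variables, a minimum with $l<16$ has one of the following normal forms ([13]; see [11, §3] for the ranges of the parameters). Dots denote terms of degree at least five.

- (I) $x^{2k}$;
- (II) $x^4+ax^2y^2+y^4$;
- (III) $x^4+x^2y^2+\cdots$;
- (IV) $ax^2y^2+\cdots$, with $a>0$;
- (V) $(x^2+y^2)^2+\cdots$;
- (VI) $x^4+(a+by)x^2y^3+y^6$;
- (VII) $(x^2+y^3)^2+(a+by)x^2y^{3+q}$, with $q\ge1$.

**Proposition 2.2.** *For these minima, condition (2.1), generalized convexity and classical convexity in a smooth chart are equivalent. They hold exactly for I, for II with $0\le a\le6$, for V, and for VI with $a=0$, $b\ge0$.*

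*Proof.* Condition (2.1) passes to the normal form, by restriction as in Remark 2.1(ii). It forces the homogeneous part of lowest degree $k$ to be convex, since $|df|=O(|p|^{k-1})$. This excludes II for $a\notin[0,6]$, and IV. It also excludes III, because the Hessian determinant of $x^4+x^2y^2$ is $12x^2(2x^2-y^2)$.

For VI and VII we have $|df|=6|y|^5$ on the line $x=0$. On that line $f_{xx}$ equals $2(a+by)y^3$ and $4y^3+O(y^4)$, respectively. This excludes VII, and it excludes VI unless $a=0$ and $b\ge0$.

The remaining forms are classically convex near $0$. This is clear for I. For II with $0\le a\le6$, the Hessian determinant is $12[2a(x^2-y^2)^2+(6-a)(2+a)x^2y^2]$. For V the Hessian is at least $4|p|^2-O(|p|^3)$ times the identity. For VI with $a=0$ and $b\ge0$, the diagonal entries are nonnegative and the determinant is at least $360x^2y^4-64b^2x^2y^6$. □

**Remarks 2.3.** (i) Family III is declared generalized convex in [11, Lemma 3.2(iii)]. The inequality $(H_f^\nabla)_{22}\ge4y^2$ used there fails on $x=0$. This family has to be removed from Theorem 3.3 and Corollary 3.4 of that paper. Also, VI with $a=0$, $b>0$ is classically convex near the origin, although not on the whole plane.

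(ii) Proposition 2.2 does not extend to $l=16$. The minima of corank three with positive definite quartic part form a class of codimension $6+10=16$, which contains

$$f=x^4+y^4+z^4+x^2y^2z .$$

This function satisfies (2.1), because $D^2f(v,v)\ge-C|p|^3|v|^2$ and $|df|\ge c|p|^3$. For a continuous connection, the restriction of $(H_f)_{11}$ to $x=0$ is

$$2y^2z-4\Gamma^2_{11}(0)y^3-4\Gamma^3_{11}(0)z^3+o(|p|^3).$$

A nonzero cubic form takes negative values, so $f$ is not $C^0$-convexifiable.

## 3 The differentiability class which ensures generalized convexity

Let $\kappa\ge1$. We say that $f$ has *eccentricity at most $\kappa$* if there is $c>0$ such that, for all $p$ near $0$,

$$|p'|\le c|p|^\kappa\quad\Longrightarrow\quad f(p')\le f(p). \tag{3.1}$$

If $c_1|p|^k\le f(p)\le c_2|p|^m$, with $c_1>0$, then (3.1) holds with $\kappa=k/m$. By the Łojasiewicz inequality, every analytic strict minimum therefore has finite eccentricity. So do many minima with zero Taylor series.

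**Theorem 3.1.** *Let $r\ge1$ be an integer. If $f$ has eccentricity at most $r$ and is $C^r$-convexifiable, then $f$ is convex near $0$ for a connection whose coefficients are polynomials of degree at most $r$.*

*Proof.* Let $\nabla$ be a $C^r$ connection with $H_f\ge0$. Its geodesic flow is of class $C^r$, so $(p,v)\mapsto(p,\exp_pv)$ is a $C^r$ diffeomorphism near $(0,0)$. Write its inverse as $v=L(p,p')$. Then $\partial_{p'}L(0,0)$ is the identity. Convexity along geodesics gives

$$df_p(L(p,p'))\le f(p')-f(p).$$

The vector field $E(p)=-L(p,0)$ is of class $C^r$. If $df_p\neq0$, take $p'=c|p|^r\operatorname{grad}f(p)/|df_p|$. Then $f(p')\le f(p)$, and $L(p,p')=-E(p)+p'+o(|p'|)$ as $p\to0$. Hence, near $0$,

$$df_p(E(p))\ge \tfrac c2\,|p|^r|df_p| .$$

This is also true when $df_p=0$.

Let $T\Gamma$ and $TE$ be the Taylor polynomials of order $r$ of $\Gamma$ and $E$. Both remainders are $o(|p|^r)$. Define a connection by $\tilde\Gamma(v,v)=T\Gamma(v,v)-|v|^2\,TE$. Its Hessian is

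$$\tilde H_f(v,v)=H_f(v,v)+df\big((\Gamma-T\Gamma)(v,v)\big)+|v|^2df(TE)\ge\big(\tfrac c2-o(1)\big)|p|^r|df|\,|v|^2 ,$$

which is nonnegative near $0$. □

To see that the class $C^r$ cannot be lowered, we start from a convex polynomial whose Hessian degenerates along two curves which are not smooth. A perturbation will force a fractional power into the connection.

Fix an integer $r\ge2$ and put

$$w=3r+2,\qquad a=2w,\qquad e=5r+5,\qquad N=12w .$$

Give $x$ the weight $3$ and $y$ the weight $w$, and let $\sigma_t(x,y)=(t^3x,t^wy)$. A smooth germ $\mathcal E$ has *weight greater than* an integer $M$ if all the monomials of its Taylor series do. In that case $\mathcal E\circ\sigma_t=O(t^{M+1})$ in the $C^2$ norm on compact sets.

Let $B=\frac{11(a-1)}{5(2a-1)}$, and let $A$ be the positive root of

$$(a+5)A^2=(a-1)\left(44A+\tfrac{484}{5}\right).$$

Since $a\ge16$, we have $\frac57\le\frac{a-1}{a+5}<1$, and hence $31<A<47$. Put $U=y^6$, $V=x^a$ and

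$$P=U^2+AUV+BV^2,\qquad Q=\mu x^ey^7,\qquad W=x^2y^{12},\qquad Z=x^{2e}y^2,$$

where the constant $\mu$ is chosen below. These polynomials have weights $N$, $N+5$, $N+6$ and $N+10$. Finally, put

$$g(x)=x^r\sqrt[3]{x},\qquad \beta=-\frac{aA}{22+5A},\qquad \nu=(x,\beta y).$$

The function $g$ is of class $C^r$, and $\beta<-1$.

**Lemma 3.2.** (i) *$P$ is convex, and $D^2P(\nu,\cdot)=0$ on the set $U=V$.*

(ii) *There is $\mu$ such that $D^2Q(\nu,\nu)=g(x)\,x^2P_y$ on the set $U=V$.*

(iii) *With this $\mu$, write $h=D^2P(v,v)$ and $R=D^2Q(v,v)-gP_y\,v_1^2$. There are $c,C>0$ such that on the compact curve $S=\{U+V=1\}$, for all $v$ and all small $t>0$,*

$$h+t^5R\ge \tfrac12h-Ct^6v_1^2, \tag{3.2}$$

$$D^2W(v,v)\ge cv_1^2-Ch, \tag{3.3}$$

$$D^2Z(v,v)\ge c|v|^2-C(h+v_1^2). \tag{3.4}$$

*Proof.* (i) We have

$$P_{xx}=ax^{a-2}\big(A(a-1)U+2(2a-1)BV\big),\quad P_{xy}=6aAx^{a-1}y^5,\quad P_{yy}=6y^4(22U+5AV).$$

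The diagonal entries are nonnegative, and the choice of $A$ and $B$ gives

$$\det D^2P=132\,a(a-1)A\,x^{a-2}y^4(U-V)^2 .$$

On $U=V$ the second row of $D^2P$ annihilates $\nu$. Off the origin this row is nonzero and the determinant vanishes, so the first row annihilates $\nu$ too.

(ii) We have $D^2Q(\nu,\nu)=\mu\lambda x^ey^7$, where

$$\lambda=e(e-1)+14e\beta+42\beta^2=e^2(1-14\eta+42\eta^2)-e,\qquad \eta=-\beta/e .$$

From $1<a/e<6/5$ and $31<A<47$ we get $1/6<\eta<0.22$. On this interval $1-14\eta+42\eta^2<0$, so $\lambda\ne0$.

The set $U=V$ consists of the points $(s^3,\pm s^w)$, $s\in\mathbb R$. There $x^ey^7=g(x)x^2y^{11}$ and $P_y=6(2+A)y^{11}$. Take $\mu=6(2+A)/\lambda$.

(iii) By compactness it suffices to work near each point of $S$. Where $D^2P$ is positive definite, the three inequalities are clear. Inequality (3.4) is also clear where $y\neq0$, because $h+v_1^2$ is positive definite there. Three cases remain.

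*Near $y=0$.* Here $h$ is comparable to $v_1^2+y^4v_2^2$. The quantities $R$, $D^2W(v,v)$ and $v_1^2$ are all $O(h)$, which gives (3.2) and (3.3). Inequality (3.4) follows from $Z_{yy}=2x^{2e}>0$.

*Near $x=0$.* Since $x^{a-2}=g^6$, the form $h$ is comparable to $g^6v_1^2+v_2^2$. Moreover $R=O(|g|v_1^2+v_2^2)$. For every $\varepsilon>0$, Young's inequality gives $t^5|g|\le\varepsilon g^6+C_\varepsilon t^6$, and (3.2) follows. Inequality (3.3) follows from $W_{xx}=2y^{12}>0$ and $v_2^2=O(h)$.

*Near a point with $U=V$.* Write $v=\alpha\nu+\tau\partial_y$, so that $\alpha=v_1/x$. In the basis $(\nu,\partial_y)$, the matrix of $D^2P$ has a positive second diagonal entry, an off-diagonal entry $O(U-V)$, and a determinant comparable to $(U-V)^2$. Thus $h$ is comparable to $(U-V)^2\alpha^2+\tau^2$. The coefficients of $R$ are smooth here, so (ii) gives

$$R=O\big(|U-V|\alpha^2+|\alpha\tau|+\tau^2\big)=O\big(\sqrt h\,|v_1|+h\big).$$

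This implies (3.2), even with $t^{10}$ in place of $t^6$. Inequality (3.3) follows from $\tau^2=O(h)$ and $D^2W(\nu,\nu)=(2+48\beta+132\beta^2)W>0$. □

With the constants of Lemma 3.2, put $K=(C+2)/c$ and

$$f_r=P+Q+KW+Z .$$

**Theorem 3.3.** *Let $r\ge2$ and $f=f_r+\mathcal E$, where $\mathcal E$ is smooth of weight greater than $N+10$ (for instance $\mathcal E=0$). Then $f$ has a strict minimum at $0$, of eccentricity at most $r+\frac23$. It is classically convex in a chart of class $C^{r+2}$, and hence $C^r$-convexifiable. It is not $C^{r+1}$-convexifiable.*

*Proof.* Near $0$ the function $f$ is comparable to $y^{12}+x^{2a}$, and $2a/12=r+\frac23$. This proves the first assertion.

Let $G''=g$ and $G(0)=G'(0)=0$. The chart $(x,y+G(x))$ is of class $C^{r+2}$. Its flat connection has $\Gamma^2_{11}=g$, and all its other coefficients vanish. For a point $p\in S$, this connection gives

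$$t^{-N}(H_f)_{\sigma_tp}(\sigma_tv,\sigma_tv)=h+t^5R+Kt^6D^2W(v,v)+t^{10}D^2Z(v,v)+O(t^{10})v_1^2+O(t^{11})|v|^2 .$$

By (3.2)–(3.4), the right side is at least

$$\big(\tfrac12-O(t^6)\big)h+\big(2t^6-O(t^{10})\big)v_1^2+\big(ct^{10}-O(t^{11})\big)|v|^2 .$$

This is nonnegative for small $t$. So $f$ is convex in this chart.

Now let $\nabla$ be any $C^1$ connection with $H_f\ge0$ near $0$, and put $\varphi(x)=\Gamma^2_{11}(x,0)$. We evaluate $H_f(\nu,\nu)$ at $p=(s^3,\epsilon s^w)$, where $\epsilon=\pm1$ and $s$ is small, of either sign. There

$$xf_x=a(A+2B)s^N+O(s^{N+5}),\qquad yf_y=6(2+A)s^N+O(s^{N+5}).$$

By Lemma 3.2(i) and (ii),

$$D^2f(\nu,\nu)=g(x)x^2f_y+O(s^{N+6}).$$

The six coefficients of $\nabla$ contribute to $df(\Gamma(\nu,\nu))$ as follows.

- The terms with $\Gamma^1_{12}$, $\Gamma^1_{22}$ and $\Gamma^2_{22}$ are $O(s^{N+w})$, and $w\ge8$.
- The terms with $\Gamma^1_{11}$ and $\Gamma^2_{12}$ add up to $c_0s^{N+3}+O(s^{N+6})$, where $c_0$ depends on neither $s$ nor $\epsilon$.
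- Since $\Gamma^2_{11}(p)=\varphi(x)+O(y)$, the last term is $\varphi(x)x^2f_y+O(s^{N+6})$.

Therefore

$$0\le\big(g(x)-\varphi(x)\big)x^2f_y-c_0s^{N+3}+O(s^{N+6}).$$

We have $x^2f_y=6(2+A)\epsilon s^{N+6-w}(1+o(1))$. For each $s$, choose $\epsilon$ so that the first term is nonpositive. We obtain

$$|g(x)-\varphi(x)|\,|s|^{N+6-w}\le-c_0s^{N+3}+O(s^{N+6}).$$

Since $N+3$ is odd, $c_0=0$. It follows that

$$\varphi(x)=x^r\sqrt[3]{x}+O\big(|x|^{r+2/3}\big).$$

By Taylor's formula, $\varphi$ is not of class $C^{r+1}$. □

Let $\rho(n,d)$ be the least integer $r\ge0$ with the following property: every $C^r$-convexifiable polynomial of degree at most $d$ in $n$ variables, with a strict local minimum at $0$, is generalized convex near $0$.

**Theorem 3.4.** *For $n\ge2$ and $d\ge46$,*

$$\left\lfloor\frac{d-10}{12}\right\rfloor^n<\rho(n,d)\le\left\lceil\frac{(d-1)^n+1}{2}\right\rceil .$$

*The upper bound holds for all $d\ge2$. Moreover, $\rho(n,4)>2^{n-38}$ for $n\ge39$.*

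*Proof.* Gwoździewicz proved that a polynomial of degree $d$ with a strict local minimum $f(0)=0$ satisfies $f(p)\ge c|p|^{(d-1)^n+1}$ near $0$, for some $c>0$ ([5]; see also [7, Theorem 2]). Since $f(p)=O(|p|^2)$, Theorem 3.1 gives the upper bound.

For the lower bounds, consider a polynomial

$$F=f_r(x,y)+|z|^2+\mathcal E(x,y,z), \tag{3.5}$$

where each $z_i$ has weight $N/2=6w$ and $\mathcal E$ has weight greater than $N+10$. In particular, $\mathcal E$ has no terms of degree at most two. The equation $F_z=0$ has an analytic solution $z=\zeta(x,y)$. Its Taylor series is obtained by iterating $\zeta\mapsto-\frac12\mathcal E_z(x,y,\zeta)$ from $0$, so it has weight greater than $N/2+10$.

By the Morse lemma with parameters, $F=F(x,y,\zeta(x,y))+|z'|^2$ in smooth coordinates $(x,y,z')$. The first summand differs from $f_r$ by a germ of weight greater than $N+10$. By Theorem 3.3 and Remark 2.1(ii), $F$ has a strict minimum and is $C^r$-convexifiable, but is not generalized convex. It remains to realize (3.5) in low degree.

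Let $k=\lfloor(d-10)/12\rfloor\ge3$ and $r=k^n$. On $\mathbb R^n$, with coordinates $u_1,\dots,u_n$, introduce the polynomial coordinates

$$x=u_1,\qquad z_i=u_i-u_{i-1}^k\quad(2\le i\le n-1),\qquad y=u_n-u_{n-1}^k ,$$

and put $\xi=u_n^k$. By induction, $u_i$ is the sum of $x^{k^{i-1}}$ and of terms whose weight is larger by at least $w-3k^{n-1}\ge2r+2>10$. The same holds for $\xi$ and $x^r$. Define

$$F=|z|^2+y^{12}+Ax^4\xi^6y^6+Bx^8\xi^{12}+\mu x^5\xi^5y^7+Kx^2y^{12}+x^{10}\xi^{10}y^2 . \tag{3.6}$$

Replacing $\xi$ by $x^r$ gives $|z|^2+f_r$, so $F$ has the form (3.5). Its degree in the variables $u_i$ is at most $12k+10\le d$. Hence $\rho(n,d)>k^n$.

For quartics, let $r=2^{n-38}$. Start with the variables $x,y$, each representing itself. Adjoin variables one at a time. A new variable $u$ represents the product of the monomials represented by two earlier variables $u',u''$, and supplies a coordinate $z=u-u'u''$. After $n-38$ squarings, $x^r$ is represented. At most $36$ further variables represent all the nonconstant monomials $x^i(x^r)^jy^l$ with $i\le3$ and $j+l\le3$. Any unused variables are taken as additional coordinates $z$.

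Each represented monomial has weight at most $3w+9$. So each variable is the sum of its monomial and of terms whose weight is larger by at least $3w-9>10$. As (3.6) shows, each monomial of $f_r$ is a product of four represented monomials. Replace these by the corresponding variables and add $|z|^2$. The result is a quartic of the form (3.5). □

## 4 A minimum point which is convexifiable in every finite class

We now drop the assumption of finite eccentricity. The example is a sum of blocks placed at rapidly decreasing scales. The blocks of order $m$ will force every convexifying connection of class $C^m$ to satisfy $\Gamma^1_{11}(0)\ge m$.

Fix a smooth function $b$, supported in $[1,2]$, with $|b''|\le1$ and $b''(s_\pm)=\pm1$ at two points $s_\pm$. A suitable multiple of any nonzero bump function which is odd about $3/2$ will do. Note that $|b|,|b'|\le1$.

Fix also a smooth convex function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta'>0$ on $(0,\infty)$ and $\theta'=1$ on $[\frac12,\infty)$. For $\eta>0$ put $\theta_\eta(s)=\eta\,\theta(s/\eta)$. Then $0\le\theta_\eta'\le1$ and $\theta_\eta(s)\ge s-\eta$.

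For an integer $m\ge1$ and $0<\delta\le1/(100m)$, define

$$\gamma(x)=2m\delta^{m+2}b(x/\delta),\qquad \ell(x)=\delta^m\left(\tfrac m2x^2-x-\delta\right),\qquad \psi^\pm=\pm\big(y-\gamma(x)\big)+\ell(x).$$

The block of order $m$ and scale $\delta$ is

$$\phi=\theta_{\delta^2}(x^2+y^2-9\delta^2)+\theta_{\delta^{m+1}}(\psi^+)+\theta_{\delta^{m+1}}(\psi^-). \tag{4.1}$$

**Lemma 4.1.** (i) *$\phi$ vanishes near the disc $|p|\le\delta^{m+1}/2$. Everywhere $\phi(p)\ge|p|^2-10\delta^2$, and $\phi(p)\le6|p|$ for $|p|\le1$.*

(ii) *$d\phi_p(p)\ge0$ for all $p$, with strict inequality for $|p|>3\delta$.*

(iii) *The points $p^\pm=(\delta s_\pm,\pm4\delta^{m+1})$ satisfy $|p^\pm|<3\delta$, and at these points*

$$\phi_{xx}=-m\delta^m,\qquad |\phi_x+\delta^m|\le4m\delta^{m+1},\qquad \phi_y=\pm1 .$$

*Proof.* (i) On the small disc $\gamma=0$, and the three arguments in (4.1) are negative. The lower bound comes from the first summand. On the unit disc each of the three arguments has a gradient of norm at most $2$, which gives the upper bound.

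(ii) Since $|\gamma-x\gamma'|\le6m\delta^{m+2}<\delta^{m+1}$, we have

$$d\psi^\pm_p(p)-\psi^\pm(p)=\pm(\gamma-x\gamma')+\delta^m\left(\tfrac m2x^2+\delta\right)>0 .$$

So the last two summands of (4.1) are nondecreasing along rays from the origin. The first has a nonnegative radial derivative, which is positive for $|p|>3\delta$.

(iii) We have $|p^\pm|\le2\delta+4\delta^2<3\delta$. At $p^\pm$ we also have $\psi^\pm\ge(1-2m\delta)\delta^{m+1}>\delta^{m+1}/2$ and $\psi^\mp<0$. Thus $\phi-\psi^\pm$ is constant near $p^\pm$, and it remains to differentiate $\psi^\pm$. □

**Theorem 4.2.** *Let $\omega:(0,1)\to(0,\infty)$ be nondecreasing, with $\omega(s)=o(s^k)$ as $s\to0$ for every $k$. There is a proper smooth function $f:\mathbb R^2\to[0,\infty)$, whose only critical point is the minimum $f(0)=0$, with the following properties.*

(i) *For every finite $r$ there is a $C^r$ diffeomorphism $\Psi_r$ between neighborhoods of $0$, fixing $0$, such that $f\circ\Psi_r^{-1}$ is smooth and classically convex.*

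(ii) *If a connection of class $C^m$, $m\ge1$, makes $f$ convex near $0$, then $\Gamma^1_{11}(0)\ge m$. In particular, $f$ is not generalized convex near $0$.*

(iii) *For $p\ne0$ near $0$, the inequality $|p'|\le\omega(|p|)$ implies $f(p')\le f(p)$.*

*Proof.* Choose a sequence $(m_j)_{j\ge1}$ in which every positive integer occurs infinitely often. Choose $\delta_j>0$ successively so that

$$m_j\delta_j\le\frac1{100j},\qquad 12\,\delta_{j+1}\le\delta_j^{m_j+1},\qquad \omega(5\delta_j)\le\tfrac12\delta_j^{m_j+1}. \tag{4.2}$$

Let $\gamma_j,\psi_j^\pm,\phi_j,p_j^\pm$ correspond to $(m_j,\delta_j)$. Choose $\varepsilon_j>0$ decreasing so quickly that

$$f=\sum_j\varepsilon_j\phi_j$$

converges in $C^\infty(\mathbb R^2)$ and that, on the unit disc,

$$\Big\|\sum_{i>j}\varepsilon_i\phi_i\Big\|_{C^2}\le\varepsilon_j\delta_j^{m_j+1}\quad\text{for all }j. \tag{4.3}$$

By Lemma 4.1, $f$ is proper, all its derivatives vanish at $0$, and $df_p(p)>0$ for $p\ne0$.

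(i) We may assume $r\ge2$. Let $\chi$ be smooth, supported in $[-5,5]$ and equal to $1$ on $[-4,4]$. Define $\Psi_r=(X,Y)$ by

$$X=\frac{e^{rx}-1}{r},\qquad Y=y-\sum_{j:\ m_j\ge r}\gamma_j(x)\,\chi(y/\delta_j).$$

The $j$-th term is supported in the annulus $\delta_j\le|p|\le6\delta_j$, and these annuli are disjoint. Since $m_j\delta_j\le1$ and $m_j\ge r$, for every multi-index $\alpha$ we have

$$|\partial^\alpha(Y-y)|\le C_\alpha|p|^{r+1-|\alpha|}\qquad(p\ne0). \tag{4.4}$$

So $\Psi_r$ is a local $C^r$ diffeomorphism, smooth away from $0$. Each derivative of its inverse grows at most like a power of $1/|p|$. Since $f$ vanishes to infinite order at $0$, the function $f\circ\Psi_r^{-1}$ is smooth.

Consider the flat connection for which $H_X=H_Y=0$. Its coefficients are continuous. For a function $u$ of $x$ alone,

$$H_u=(u''-ru')\,dx^2. \tag{4.5}$$

By (4.4), $H_y=H_{y-Y}$ vanishes at $0$. Choose a disc $\Omega$ about $0$, inside the unit disc, on which $H_{x^2+y^2}\ge I$ and $\|H_y\|\le\frac14$. We claim that $H_{\phi_j}\ge0$ on $\Omega$ for all large $j$.

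We omit the index $j$, and use the inequality $H_{\theta_\eta(u)}\ge\theta_\eta'(u)H_u$, valid for any smooth $u$. There is nothing to prove for $|p|\le\delta^{m+1}/2$.

Suppose $|p|\ge4\delta$. The first summand of (4.1) then has Hessian at least $I$. By (4.5),

$$\|H_{\psi^\pm}\|\le\tfrac14+(3+4r)m\delta^m,$$

which is at most $\frac12$ for large $j$. Hence $H_\phi\ge0$.

Suppose $\delta^{m+1}/2<|p|<4\delta$. The first summand is convex, so it suffices to show that $H_{\psi^\pm}\ge0$. By (4.2), this region meets none of the other annuli. If $m\ge r$, then $Y=y-\gamma$ here. So $\psi^\pm=\pm Y+\ell$ and

$$H_{\psi^\pm}=\delta^m\big(m+r(1-mx)\big)\,dx^2\ge0 .$$

If $m\le r-1$, then $Y=y$ here, and

$$H_{\psi^\pm}=\big[\delta^m(m+r-rmx)\mp(\gamma''-r\gamma')\big]dx^2\ge\delta^m(r-m-6rm\delta)\,dx^2 .$$

This is nonnegative for large $j$, which proves the claim.

The finitely many remaining blocks vanish near $0$. Thus $H_f\ge0$ near $0$, that is, $f\circ\Psi_r^{-1}$ is convex on a disc about $0$.

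(ii) Let a connection of class $C^m$ make $f$ convex near $0$, and suppose $c=m-\Gamma^1_{11}(0)>0$. Put $\varphi(x)=\Gamma^2_{11}(x,0)$, and let $j\to\infty$ through the indices with $m_j=m$. By (4.2), the blocks $\phi_i$ with $i<j$ vanish near $p_j^\pm$. Lemma 4.1(iii) and (4.3) give

$$0\le\varepsilon_j^{-1}(H_f)_{11}(p_j^\pm)=-c\,\delta_j^m\mp\varphi(\delta_js_\pm)+O(\delta_j^{m+1}).$$

For all large such $j$, therefore,

$$\varphi(\delta_js_+)\le-\tfrac c2\delta_j^m,\qquad \varphi(\delta_js_-)\ge\tfrac c2\delta_j^m .$$

If the Taylor polynomial of $\varphi$ of order $m$ at $0$ is nonzero, then $\varphi$ has constant sign for small $x>0$. If it is zero, then $\varphi(x)=o(x^m)$. Both alternatives contradict these inequalities.

(iii) Let $|p|<1$ be so small that $6\omega(|p|)\le|p|^2/2$, and let $|p'|\le\omega(|p|)$. If $\phi_j(p')>0$, then $\omega(|p|)>\delta_j^{m_j+1}/2$, so $|p|>5\delta_j$ by (4.2). Lemma 4.1(i) gives

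$$\phi_j(p)\ge\tfrac12|p|^2\ge6|p'|\ge\phi_j(p').$$

So $\phi_j(p)\ge\phi_j(p')$ for every $j$, and we sum over $j$. □

Combining Theorem 4.2 with Remarks 2.1, we obtain the following.

**Corollary 4.3.** *For every $n\ge2$ there is a smooth function on $\mathbb R^n$ whose only critical point is a minimum of corank two, and which near that point is convex for flat Riemannian metrics of every finite class, but for no smooth connection. It satisfies every local necessary condition for generalized convexity which is invariant under $C^r$ changes of coordinates for some finite $r$. There is no such example of corank at most one.*

*Proof.* Add $z_1^2+\dots+z_{n-2}^2$ to the function of Theorem 4.2, and use Remarks 2.1(i) and (ii). For each $r$ the sum is locally $C^r$-equivalent to a smooth convex function, which satisfies every necessary condition. The last assertion is Remark 2.1(iii). □

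## 5 Conclusions

In the range $l<16$ studied in [11], generalized convexity is decided by the pointwise inequality (2.1). This stops being true in codimension $16$. At analytic strict minima a connection of finite class still certifies generalized convexity, but for polynomials the class required grows like $d^n$. At smooth minima, a complete invariant must distinguish a germ from convex germs to which it is $C^r$-equivalent for arbitrarily large $r$. By Theorems 3.1 and 4.2(iii), a power bound on the eccentricity rules out this behavior, and a bound weaker than every power does not.

We have not determined the best constants in Theorem 3.4, nor the least codimension in which $C^r$- and $C^{r+1}$-convexifiability differ.
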